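# Exact domains of global convergence for third-order iterative processes on concave quadratic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a global convergence theorem, with no smallness condition, for the Chebyshev–Halley processes with parameter $1/2\le\alpha<3/2$, which include Halley's method. It concerns quadratic operators that are concave with respect to a cone, on an open set where the derivative has a positive inverse and whose boundary consists of critical points. It requires a regular order and one auxiliary point with nonnegative residual, and it covers algebraic Riccati equations from every stabilizing starting point.

We then study Chandrasekhar's equation and its quadrature discretizations. Whenever a real solution exists, these processes converge on an explicit unbounded open set. If the dispersion function has no zeros, which for isotropic scattering means albedo less than one, this set is exactly the domain of attraction for $1/2\le\alpha\le3/2$, and the order is at least three. For nonnegative characteristic functions this interval of parameters is optimal. The Chebyshev-type process of Ezquerro, Hernández-Verón and Magreñán lies outside the interval. For albedo at most $3/5$ we find the exact radius of its largest ball of global convergence centered at the constant function $1$.

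*MSC:* 45G10, 47H99, 65H10, 65J15.

*Keywords:* Third-order iterative process; Global convergence; Domain of attraction; Chandrasekhar's equation; Riccati equation.

## 1. Introduction

To approximate a solution of an equation $F(x)=0$, where $F:X\to Y$ acts between Banach spaces, we must choose an iterative process and a starting point. For the method of successive approximations applied to a contraction, the second choice causes no difficulty: one theorem gives the existence of the solution and convergence from every point of the domain. For faster processes, the usual local and semilocal theorems require some quantity to be small.

Ezquerro, Hernández-Verón and Magreñán [1] sought a theorem with both features of the contraction principle for the third-order process

$$
\begin{cases}
y_n=x_n-[F'(x_n)]^{-1}F(x_n),\\[2pt]
x_{n+1}=y_n-\dfrac1{p^2}[F'(x_n)]^{-1}\big((p-1)F(x_n)+F(x_n+p(y_n-x_n))\big),\qquad p\in(0,1],
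\end{cases}\tag{1}
$$

introduced in [2]. Using auxiliary points [3], they obtained a ball that contains a solution and on which (1) converges. Their main application is Chandrasekhar's equation

$$
x(s)=1+\frac{\varpi_0}{2}\,s\,x(s)\int_0^1\frac{x(t)}{s+t}\,dt,\qquad s\in[0,1],\tag{2}
$$

for which, with $\varpi_0=1/4$, they obtain the ball of center $1$ and radius $1.38785$. This leaves two questions. What is the true domain of convergence? Can a third-order process converge globally on such equations with no smallness condition?

Our aim is to answer these questions for a class of quadratic operators that contains (2). We work with the processes

$$
\begin{cases}
y_n=x_n-[F'(x_n)]^{-1}F(x_n),\\
z_n=x_n+\alpha(y_n-x_n),\\
x_{n+1}=y_n-[F'(z_n)]^{-1}F(y_n),\qquad \alpha\in\mathbb R .
\end{cases}\tag{3}
$$

For quadratic $F$, this is the Chebyshev–Halley family [4]. The value $\alpha=1/2$ gives Halley's method, and $\alpha=1$ gives two Newton steps. The value $\alpha=0$ gives (1) for every $p$, because $(p-1)F(x_n)+F(x_n+p(y_n-x_n))=p^2F(y_n)$.

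For Newton's method, theorems without smallness conditions are classical. We mention the theorem for order-convex systems [5, Section 13.3], Kleinman's theorem for Riccati equations [6,7], Wilson's theorem for spectral factorization [8], and the theory of concave operators of Damm and Hinrichsen [9]. The case $\alpha=1$ of Section 3 is a version of these results. Their proofs use that every Newton iterate has a residual of fixed sign, which is false for (3) in general.

Apart from scalar equations, the third-order results that we know are local, semilocal or restricted to a ball [1,2,4,10], or they need an initial residual of prescribed sign. For a scalar quadratic polynomial, (3) is conjugate to $w^3(w-c)/(1-cw)$ with $c=2(\alpha-1)$ [11]. The interval $1/2\le\alpha\le3/2$ is therefore already visible in dimension one. Newton's method for (2) was studied in [12], but we have not found a description of its domain of attraction.

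Our proofs rest on two sum-of-squares identities. The first shows that a step of (3) cannot cross the boundary of the natural domain. The second shows that the points $y_n$ are monotone, whether or not the $x_n$ are. We obtain the following results.

- Under the conditions of Section 2, with a regular cone and an auxiliary point, (3) converges on the whole domain for $1/2\le\alpha<3/2$ (Theorem 4). If the solution is interior, this domain is exactly its domain of attraction for $1/2\le\alpha\le3/2$ (Theorem 5).
- For (2) with $0<\varpi_0<1$ and $1/2\le\alpha\le3/2$, process (3) converges to the physical solution **if and only if**
$$
\frac{\varpi_0}{2}\int_0^1\frac{\zeta\,x_0(t)}{\zeta+t}\,dt\ne1\qquad\text{for all }\operatorname{Re}\zeta\ge0,\ \text{including }\zeta=\infty .
$$
For $x_0\ge0$ this means $\varpi_0\int_0^1x_0(t)\,dt<2$. For every other $\alpha$ the condition is not sufficient (Theorems 9 and 10).
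- For $0<\varpi_0\le3/5$, we determine the largest ball centered at $1$ on which (1) converges to that solution (Theorem 11).

All Banach spaces are real, and $B(x,\varrho)$ denotes an open ball. The *domain of attraction* of a solution $x^*$ is the set of $x_0$ for which all the required inverses exist and $x_n\to x^*$.

## 2. Convergence conditions

Let $F:X\to Y$ be quadratic, so that for a bounded symmetric bilinear operator $Q$,

$$
F(x+h)=F(x)+F'(x)h-Q(h,h),\qquad F'(x+h)=F'(x)-2Q(h,\cdot).\tag{4}
$$

Fix a set $\Phi$ of nonzero continuous linear functionals on $Y$, and put
$$\mathcal C=\{w\in Y:\phi(w)\ge0\text{ for all }\phi\in\Phi\}.$$
Fix also a convex cone $\mathcal K\subset X$, and write $h\preceq k$ if $k-h\in\mathcal K$. For a nonempty open set $\Omega\subset X$, our conditions are:

**(C1)** $Q(h,h)\in\mathcal C$ for every $h\in X$.

**(C2)** For every $x\in\Omega$, the operator $F'(x)$ has a bounded inverse, which maps $\mathcal C$ into $\mathcal K$.

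**(C3)** For every $\xi\in\partial\Omega$, there is $\phi\in\Phi$ with $\phi F'(\xi)=0$ and $\phi F(\xi)\ge0$.

If $\phi F'(\xi)=0$, then (4) gives

$$
\phi F(w)=\phi F(\xi)-\phi Q(w-\xi,w-\xi),\qquad w\in X.\tag{5}
$$

Hence, under (C1), the inequality in (C3) is automatic if there is an *auxiliary point* $\widetilde x\in X$ with $F(\widetilde x)\in\mathcal C$.

We call $\alpha$ *admissible* if $1/2\le\alpha<3/2$, or if $\alpha=3/2$ and $\Omega$ contains a solution of $F(x)=0$.

For one step of (3), we write $x,y,z,x_+,y_+$ for $x_n,y_n,z_n,x_{n+1},y_{n+1}$, and put $d=y-x$, $\delta=x_+-y$.

**Lemma 1.** *Whenever the points involved are defined, the following hold.*

*(a) For all $w\in X$, $F'(x)(w-y)=F(w)+Q(w-x,w-x)$. In particular, $F(y)=-Q(d,d)$ and $F'(z)\delta=Q(d,d)$.*

*(b)*
$$
3F'(x_+)\big(y_+-y-\tfrac23\delta\big)=\big(\tfrac32-\alpha\big)Q(d+\delta,d+\delta)+\big(\alpha-\tfrac12\big)Q(d-\delta,d-\delta).
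$$

*(c) If $F(x^*)=0$, then*
$$
\begin{aligned}
F'(x)(y-x^*)&=-Q(x-x^*,x-x^*),\\
F'(z)(x_+-x^*)&=Q(y-x^*,y-x^*)-2Q(z-x^*,y-x^*).
\end{aligned}
$$

**Proof.** Item (a) follows from (4) and $F(x)=-F'(x)d$.

Applying (a) at $x_+$ with $w=y$ gives
$$F'(x_+)(y_+-y)=Q(d,d)-Q(\delta,\delta).$$
Since $x_+-z=(1-\alpha)d+\delta$, we also have
$$F'(x_+)\delta=Q(d,d)-2(1-\alpha)Q(d,\delta)-2Q(\delta,\delta).$$
Thus the left side of (b) equals $Q(d,d)+4(1-\alpha)Q(d,\delta)+Q(\delta,\delta)$, and so does the right side.

The first identity in (c) is (a) with $w=x^*$. For the second, write $F'(z)(x_+-x^*)=F'(z)(y-x^*)-F(y)$ and expand both terms at $x^*$. ∎

## 3. Analysis of global convergence

We first show that the iterates remain in $\Omega$. We then derive recurrence relations in the order of $\mathcal K$, which take the place of the usual scalar majorizing sequence.

### 3.1. Recurrence relations

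**Lemma 2.** *Assume (C1)–(C3), and let $\alpha$ be admissible. Let $x\in X$, not necessarily in $\Omega$, be such that $F'(x)$ is invertible. Then the segment $[x,x+\frac32d]$ does not meet $\partial\Omega$. If $F'(z)$ is also invertible, then $[z,x_+]$ does not meet $\partial\Omega$.*

**Proof.** Let $\xi\in\partial\Omega$, and take $\phi$ from (C3). After a translation, $\xi=0$. Put $\tau=\phi F(0)\ge0$ and $\langle h,k\rangle=\phi Q(h,k)$. By (C1), this form is positive semidefinite; let $|\cdot|$ be its seminorm. By (4) and (5),
$$
\phi F(w)=\tau-|w|^2,\qquad \phi F'(w)h=-2\langle w,h\rangle .
$$
If $F'(w)$ is invertible, then $\phi F'(w)\ne0$, so $|w|>0$ by the Cauchy–Schwarz inequality. In particular, $|x|>0$. If $\Omega$ contains a solution $x^*$, then also $\tau=|x^*|^2>0$.

Applying $\phi$ to $F(x)+F'(x)d=0$ gives $\tau=|x|^2+2\langle x,d\rangle$. Therefore
$$
\langle x,x+td\rangle=\Big(1-\frac t2\Big)|x|^2+\frac t2\,\tau>0,\qquad 0\le t\le\frac32 ,
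$$
and the first segment does not contain $0$.

Applying $\phi$ to $F'(z)\delta=Q(d,d)$ gives $\langle z,\delta\rangle=-|d|^2/2$. Hence
$$
\begin{aligned}
\langle z,x_+\rangle&=|x|^2+(1+\alpha)\langle x,d\rangle+\big(\alpha-\tfrac12\big)|d|^2\\
&=\tfrac14\Big(3\tau+\big(\tfrac32-\alpha\big)|x|^2+\big(\alpha-\tfrac12\big)|x+2d|^2\Big).
\end{aligned}
$$
This is positive for every admissible $\alpha$. Since $\langle z,z\rangle>0$, the linear functional $\langle z,\cdot\rangle$ is positive on $[z,x_+]$. So this segment does not contain $0$ either. ∎

**Lemma 3.** *Assume (C1)–(C3), let $\alpha$ be admissible, and let $x_0\in\Omega$. Then (3) is well-defined, all the points $x_n,y_n,z_n$ lie in $\Omega$, and*
$$
0\preceq\tfrac23(x_{n+1}-y_n)\preceq y_{n+1}-y_n,\qquad n\ge0.\tag{6}
$$
*Moreover, $y_n\preceq w$ for every $n$ and every $w$ with $F(w)\in\mathcal C$.*

**Proof.** A segment that starts in $\Omega$ and avoids $\partial\Omega$ lies in $\Omega$. Thus, if $x_n\in\Omega$, Lemma 2 and (C2) give first $y_n,z_n\in\Omega$ and then $x_{n+1}\in\Omega$.

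By (C1), both $Q(d,d)$ and the right side of Lemma 1(b) belong to $\mathcal C$. Condition (C2), applied at $z_n$ and at $x_{n+1}$, now gives (6). The last assertion follows in the same way from Lemma 1(a). ∎

### 3.2. Global convergence

We call $\mathcal K$ *regular* if it is closed, $\mathcal K\cap(-\mathcal K)=\{0\}$, and every increasing sequence with an upper bound converges. In finite dimension, the first two properties imply the third.

**Theorem 4.** *Let $F$ be quadratic and satisfy (C1)–(C3) with a regular cone $\mathcal K$. Suppose that $F(\widetilde x)\in\mathcal C$ for some $\widetilde x\in X$. Then $F(x)=0$ has a solution $x^*\in\overline\Omega$ such that, for every admissible $\alpha$ and every $x_0\in\Omega$, process (3) is well-defined and converges to $x^*$. In addition,*
$$y_0\preceq y_1\preceq\cdots\preceq x^*\preceq\widetilde x .$$

**Proof.** By Lemma 3, the sequence $\{y_n\}$ is increasing and bounded above by $\widetilde x$. It therefore has a limit $x^*$.

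By (6), the partial sums of $\sum_n(x_{n+1}-y_n)$ are increasing and bounded above by $\frac32(\widetilde x-y_0)$. The series converges, so $x_{n+1}-y_n\to0$ and $x_n\to x^*$. Then $F(y_n)=-Q(y_n-x_n,y_n-x_n)\to0$, so $F(x^*)=0$.

Lemma 3 also gives $x^*\preceq w$ for every solution $w$. Two limits obtained from different choices of $x_0$ and $\alpha$ are thus each below the other, and they coincide. ∎

## 4. Uniqueness of solution and exactness of the domain

We now see that $\Omega$ cannot be enlarged when it contains the solution.

**Theorem 5.** *Assume (C1)–(C3), and suppose that $\Omega$ contains a solution $x^*$.*

*(a) If $\mathcal K\cap(-\mathcal K)=\{0\}$, then $x^*$ is the only solution in $\Omega$.*

*(b) For $1/2\le\alpha\le3/2$, the domain of attraction of $x^*$ is contained in $\Omega$. It equals $\Omega$ if $\mathcal K$ is regular.*

*(c) For any real $\alpha$, if $x_n\to x^*$, then $\|x_{n+1}-x^*\|=O(\|x_n-x^*\|^3)$.*

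**Proof.** If $w\in\Omega$ is another solution, then $F'(x^*)(w-x^*)=Q(w-x^*,w-x^*)\in\mathcal C$, so $x^*\preceq w$. Exchanging the two solutions proves (a).

If $x_n\to x^*$, then $x_N\in\Omega$ for some $N$. By Lemma 2, the polygonal path through $x_0,z_0,x_1,\dots,x_N$ avoids $\partial\Omega$. Hence $x_0\in\Omega$. If $\mathcal K$ is regular, apply Theorem 4 with $\widetilde x=x^*$. The common limit is $x^*$, as the choice $x_0=x^*$ shows. This proves (b).

Item (c) follows from Lemma 1(c), because $[F'(x)]^{-1}$ is bounded near $x^*$. ∎

**Example 6.** On real symmetric $N\times N$ matrices, consider the Riccati operator
$$
F(P)=A^TP+PA-PGP+W,
$$
where $G$ and $W$ are symmetric and $G$ is positive semidefinite. Let $\Omega$ be the set of stabilizing $P$, that is, those for which all eigenvalues of $A_P=A-GP$ have negative real part. Assume that $\Omega\ne\emptyset$ and that $F(\widetilde P)$ is positive semidefinite for some symmetric $\widetilde P$. If $W$ is positive semidefinite, we can take $\widetilde P=0$.

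Let $\Phi$ consist of the functionals $w\mapsto\eta^*w\eta$ with $\eta\in\mathbb C^N\setminus\{0\}$. Then $\mathcal C$ is the positive semidefinite cone, and we take $\mathcal K=-\mathcal C$. Condition (C1) holds because $Q(h,h)=hGh$. Since $F'(P)h=A_P^Th+hA_P$, condition (C2) follows from
$$
[F'(P)]^{-1}w=-\int_0^\infty e^{tA_P^T}\,w\,e^{tA_P}\,dt,\qquad P\in\Omega .
$$
If $P\in\partial\Omega$, then $A_P\eta=i\omega\eta$ for some real $\omega$ and $\eta\neq0$. The functional defined by $\eta$ annihilates the range of $F'(P)$, which gives (C3).

Consequently, for $1/2\le\alpha<3/2$, process (3) converges to the maximal symmetric solution from every stabilizing matrix. In particular, Kleinman's theorem holds for Halley's method. If the maximal solution is stabilizing, no other symmetric starting matrix leads to it.

## 5. Application to Chandrasekhar's equation

Let $\mu\ne0$ be a finite signed Borel measure on $(0,1]$, carried by a compact set $S\subset[0,1]$. In $X=Y=C(S)$, with the maximum norm, we consider

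$$
x(s)=1+s\,x(s)\int\frac{x(t)}{s+t}\,d\mu(t),\qquad s\in S.\tag{7}
$$

Equation (2) corresponds to $d\mu=\frac{\varpi_0}2dt$. General laws of scattering correspond to $d\mu=\psi(t)\,dt$, where the characteristic function $\psi$ may change sign. A quadrature discretization corresponds to an atomic measure, with $S$ the set of nodes.

Let $\Pi$ be the closed right half-plane together with $\infty$. For $\zeta\in\Pi$, put
$$
Lx(\zeta)=\int\frac{\zeta\,x(t)}{\zeta+t}\,d\mu(t),\qquad u_x=1-Lx .
$$
Since $|\zeta/(\zeta+t)|\le1$, the function $u_x$ is continuous on $\Pi$ and holomorphic inside. It satisfies $u_x(0)=1$ and $u_x(\bar\zeta)=\overline{u_x(\zeta)}$. The operator $L$ is compact on $C(S)$, because $s\mapsto s/(s+\cdot)$ is continuous from $[0,1]$ into $L^1(|\mu|)$.

Equation (7) is $F(x)=0$, with
$$
F(x)=xu_x-1,\qquad F'(x)h=u_xh-xLh,\qquad Q(h,h)=hLh .
$$
We define
$$
\Omega=\{x\in C(S):u_x\text{ has no zero in }\Pi\},\qquad
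T(\omega)=1-2\int\frac{\omega^2}{\omega^2+t^2}\,d\mu(t),\quad 0\le\omega\le\infty .
$$
The set $\Omega$ is open and contains $0$. If $x\in\Omega$, then $u_x>0$ on $[0,\infty]$. The function $T$ is the dispersion function on the imaginary axis.

Finally, let $\Phi$ consist of the nonzero functionals
$$
\phi_\omega(w)=2\operatorname{Re}Lw(i\omega)=2\int\frac{\omega^2\,w(t)}{\omega^2+t^2}\,d\mu(t),\qquad 0<\omega\le\infty,
$$
and let $\mathcal K=\{h:Lh(s)\ge0\text{ for all }s>0\}$.

Identity (8) below is the classical factorization of the dispersion function [13,14,15], written for functions that need not be solutions. It shows that Newton's method for (7) acts on $u_x$ as Wilson's iteration [8].

**Lemma 7.** *For every $x\in C(S)$ and $0<\omega\le\infty$,*
$$
\phi_\omega F(x)=T(\omega)-|u_x(i\omega)|^2 .\tag{8}
$$
*If $T\ge0$, then (C1)–(C3) hold.*

**Proof.** Write $\phi_\omega(hLh)$ as a double integral against $h(s)h(t)\,d\mu(s)\,d\mu(t)$. Its symmetrized kernel is
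$$
\frac{\omega^2}{s+t}\Big(\frac s{\omega^2+s^2}+\frac t{\omega^2+t^2}\Big)
=\frac{\omega^2(\omega^2+st)}{(\omega^2+s^2)(\omega^2+t^2)}
=\operatorname{Re}\Big(\frac{i\omega}{i\omega+s}\cdot\frac{-i\omega}{-i\omega+t}\Big).
$$
Hence $\phi_\omega Q(h,h)=|Lh(i\omega)|^2$, also in the limit $\omega=\infty$. This gives (C1) and (8). Differentiating (8), we obtain
$$
\phi_\omega F'(x)h=2\operatorname{Re}\big(Lh(i\omega)\,\overline{u_x(i\omega)}\big).\tag{9}
$$

Let $x\in\Omega$ and $F'(x)h\in\mathcal C$. By (9), $\operatorname{Re}(Lh/u_x)\ge0$ on the boundary of $\Pi$, and therefore throughout $\Pi$. As $u_x>0$ on the positive axis, $h\in\mathcal K$.

If $F'(x)h=0$, this argument applies to both $h$ and $-h$. Thus $Lh=0$ on $S$, and $u_xh=xLh$ gives $h=0$. Since $F'(x)$ is a compact perturbation of an invertible multiplication operator, it is invertible. This proves (C2).

If $\xi\in\partial\Omega$, Hurwitz's theorem shows that $u_\xi$ has no zero in the interior of $\Pi$. Since $\xi\notin\Omega$, we have $u_\xi(i\omega)=0$ for some $\omega\in(0,\infty]$. Then (9) and (8) give $\phi_\omega F'(\xi)=0$ and $\phi_\omega F(\xi)=T(\omega)\ge0$, which is (C3). ∎

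The cone $\mathcal K$ need not be regular, so convergence in norm requires a further argument.

**Lemma 8.** *Let (3) be well-defined for (7), with any real $\alpha$. If $u_{x_n}$ and $u_{y_n}$ converge uniformly on $S$ to the same positive function $v$, then $x_n$ and $y_n$ converge uniformly to $1/v$, and $F(1/v)=0$.*

**Proof.** Put $d_n=y_n-x_n$ and $\delta_n=x_{n+1}-y_n$. Uniformly on $S$, we have $Ld_n\to0$, $L\delta_n\to0$ and $u_{z_n}\to v$. The two linear equations in (3) read
$$
u_{x_n}y_n=1+x_nLd_n,\qquad u_{z_n}\delta_n=z_nL\delta_n+d_nLd_n .
$$
The first gives $\|y_n-1/v\|=o(1)(1+\|x_n\|)$. Hence $\|z_n\|+\|d_n\|=O(1+\|x_n\|)$, and the second gives $\|\delta_n\|=o(1)(1+\|x_n\|)$. Thus
$$\|x_{n+1}-1/v\|=o(1)(1+\|x_n\|).$$
It follows that $\{x_n\}$ is bounded, and then that both sequences tend to $1/v$. Finally, $F(y_n)=-Q(d_n,d_n)\to0$. ∎

**Theorem 9.** *Equation (7) has a real solution if and only if $T\ge0$. In that case the following hold.*

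*(a) For $1/2\le\alpha<3/2$ and every $x_0\in\Omega$, process (3) is well-defined and converges uniformly to Chandrasekhar's function*
$$
H(s)=e^{-g(s)},\qquad g(s)=\frac1\pi\int_0^\infty\frac{s\log T(\omega)}{s^2+\omega^2}\,d\omega,\qquad g(0)=0 .
$$

*(b) If $T>0$ on $[0,\infty]$, then $H$ is the only solution in $\Omega$. For every $\alpha\in[1/2,3/2]$, its domain of attraction is exactly $\Omega$, and the order of convergence is at least three. The domain of attraction for Newton's method is also $\Omega$.*

**Proof.** The necessity of $T\ge0$ follows from (8). Assume now that $T\ge0$.

The function $T$ is continuous on $[0,\infty]$, with $T(0)=1$. It is analytic on $(0,\infty)$, and analytic in $1/\omega$ at infinity. So it has finitely many zeros, all of finite order. The integral defining $g$ therefore converges absolutely, and $g$ is continuous on $[0,1]$.

Let $\alpha$ be admissible and $x_0\in\Omega$. Lemmas 3 and 7 show that (3) is well-defined. Put $v_n=u_{y_n}$. Since $y_n\in\Omega$, the function $\log|v_n|$ is continuous on $\Pi$ and harmonic inside. Poisson's formula gives
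$$
\lambda_n(s):=\log v_n(s)-g(s)=\frac1\pi\int_0^\infty\frac{s}{s^2+\omega^2}\log\frac{|v_n(i\omega)|^2}{T(\omega)}\,d\omega,\qquad s>0.\tag{10}
$$
By (8) and $F(y_n)=-Q(d_n,d_n)$, we have $|v_n(i\omega)|^2\ge T(\omega)$. The integrand is thus nonnegative. Comparing the kernels, we obtain
$$
0\le\lambda_n(s)\le\max\{s/s',s'/s\}\,\lambda_n(s'),\qquad s,s'>0 .
$$

By (6), $\lambda_n$ decreases with $n$. Its limit $\lambda$ satisfies the same inequality, so it is continuous on $(0,1]$. It is also continuous at $0$, because $0\le\lambda\le\lambda_0$ and $\lambda_0$ is continuous with $\lambda_0(0)=0$. By Dini's theorem, $v_n\to v:=e^{g+\lambda}>0$ uniformly on $[0,1]$.

On $[0,1]$, relation (6) also gives
$$
0\le v_n-u_{x_{n+1}}\le\tfrac32(v_n-v_{n+1}),
$$
so $u_{x_n}\to v$ uniformly. By Lemma 8, $x_n$ and $y_n$ converge uniformly to the solution $x^*=1/v$.

Consequently, $v_n\to u_{x^*}$ uniformly on $\Pi$, and $|u_{x^*}(i\omega)|^2=T(\omega)$ by (8). Dominated convergence in (10) gives $\lambda=0$. Hence $x^*=H$. This proves the existence of a solution and (a).

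If $T>0$, then $u_H$ has no zero on the boundary of $\Pi$, and none inside by Hurwitz's theorem. Thus $H\in\Omega$. The value $\alpha=3/2$ is then admissible, and the preceding argument applies to it. A solution in $\Omega$ generates a constant sequence, so it equals $H$. Theorem 5(b) and (c) give the exact domain and the order. For $\alpha=1$, the points $x_n$ and $y_n$ are the even and odd Newton iterates, which proves the last assertion. ∎

## 6. Particular cases

From now on, let $\mu\ge0$ have total mass $m\in(0,1/2]$, and put $\kappa=\sqrt{1-2m}$. For (2), $m=\varpi_0/2$. Since $T\ge T(\infty)=\kappa^2$, Theorem 9(a) applies. Theorem 9(b) applies when $m<1/2$.

First, we make the domain explicit and show that the interval of parameters cannot be enlarged. We write $x^+=\max\{x,0\}$.

**Theorem 10.** *Let $\mu\ge0$ and $0<m\le1/2$.*

*(a) We have*
$$\Big\{x:\int x^+d\mu<1\Big\}\subset\Omega\subset\Big\{x:\int x\,d\mu<1\Big\}.$$
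*For every admissible $\alpha$, the largest open ball centered at $1$ in the domain of attraction of $H$ has radius $1/m-1$.*

*(b) If $m<1/2$ and $\alpha\notin[1/2,3/2]$, then $\Omega$ contains a nonempty open set that is disjoint from the domain of attraction of $H$.*

**Proof.** On $\Pi$ we have $0\le\operatorname{Re}\frac{\zeta}{\zeta+t}\le1$, so $\operatorname{Re}u_x\ge1-\int x^+d\mu$. Also, $x\in\Omega$ implies that
$$U(x):=u_x(\infty)=1-\int x\,d\mu$$
is positive. This proves both inclusions and shows that $B(1,1/m-1)\subset\Omega$. At the constant function $1/m$ we have $U=0$, so the derivative is singular by (9). This proves (a).

For (b), apply $\phi_\infty$ to the two linear equations in (3). As long as the process is defined, the numbers $U_n=U(x_n)$ follow (3) for the scalar equation $\kappa^2-U^2=0$. That is,
$$
U_{n+1}=\Psi(U_n),\qquad \Psi(U)=U\Big(1-a-\frac{a^2}{2(1-\alpha a)}\Big),\qquad a=\frac12\Big(1-\frac{\kappa^2}{U^2}\Big).\tag{11}
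$$
Both $\kappa$ and $-\kappa$ are attracting fixed points of $\Psi$, and $U(H)=\kappa$.

Let $I$ be the largest subinterval of $(0,\infty)$ that contains $\kappa$ and on which $1-\alpha a>0$. The function $\Psi$ is continuous on $I$ and tends to $-\infty$ at one of its ends:

- as $a\to1/\alpha$, if $\alpha<0$ or $\alpha\ge2$;
- as $U\to0$, if $0\le\alpha<1/2$;
- as $U\to\infty$, if $3/2<\alpha<2$.

Hence $\Psi(\widehat U)=-\kappa$ for some $\widehat U\in I$. The constant function $(1-\widehat U)/m$ belongs to $\Omega$ by (a). From every $x_0$ sufficiently close to it, the process either breaks down or satisfies $U_n\to-\kappa$. ∎

Second, we consider process (1), which corresponds to $\alpha=0$. By Theorem 10(b), it does not converge to $H$ on all of $\Omega$ when $m<1/2$. For a range of albedos that includes the example of [1], we can find its exact ball. We use the seminorm $\|x\|_1=\int|x|\,d\mu$, which is classical for this equation [16].

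**Theorem 11.** *Let $\mu\ge0$, $0<m<1/2$ and $p\in(0,1]$.*

*(a) If $\|x_0-H\|_1<r_*:=\kappa(1-1/\sqrt5)$, then (1) converges uniformly to $H$.*

*(b) If $m\le3/10$, then the largest open ball of $C(S)$ centered at $1$ in the domain of attraction of $H$ for (1) has radius*
$$
R_*=\frac1m\Big(1-\sqrt{\frac{1-2m}5}\,\Big)-1 .
$$

**Proof.** Since $H>0$ and $U(H)=\kappa$, we have $\|H\|_1=1-\kappa$. Equation (7) then gives $1\le H\le1/\kappa$.

The identity $\frac s{s+t}+\frac t{s+t}=1$ gives $\|Q(h,k)\|_1\le\frac12\|h\|_1\|k\|_1$. Since $F'(x)h=h-2Q(x,h)$, it follows that
$$
\|F'(x)h\|_1\ge(1-\|x\|_1)\|h\|_1.\tag{12}
$$
Put $r=\|x-H\|_1$ and $b=1-\|x\|_1$. If $b>0$, then $x\in\Omega$ by Theorem 10(a). Lemma 1(c) with $z=x$ gives
$$
\|y-H\|_1\le\frac{r^2}{2b},\qquad \|x_+-H\|_1\le r\,\chi(r/b),\qquad \chi(t)=\frac{t^2}2\Big(1+\frac t4\Big).\tag{13}
$$
The function $\chi$ is increasing on $[0,\infty)$, and $\chi(\sqrt5-1)=1$.

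If $r<r_*$, then $b\ge\kappa-r>0$ and $r/(\kappa-r)<\sqrt5-1$. By (13) and induction, $\|x_n-H\|_1$ and $\|y_n-H\|_1$ tend to zero. Since $|Lh|\le\|h\|_1$, Lemma 8 proves (a).

For (b), put $M=1+R_*$, $b_*=\kappa/\sqrt5$ and $\gamma=1/\kappa-1$. Then $mM=1-b_*$ and $r_*=(\sqrt5-1)b_*$. Since $\kappa^2\ge2/5$, we have
$$
M\ge2,\qquad \gamma\le\frac{\sqrt5-1}2,\qquad \frac{1-b_*}{b_*}<3 .
$$
Let $x\in B(1,R_*)$, so that $2-M<x<M$, and put $\sigma=M-|x|>0$. We claim that, pointwise,
$$
|x-H|\le M-H+\gamma\sigma .\tag{14}
$$
This is clear where $x\ge H$. Elsewhere, since $H\le1+\gamma$, it suffices to show that $2\gamma+2-x-M\le\gamma\sigma$. If $x\le0$, then $\sigma=M+x>2$, and the left side is at most $2\gamma\le\gamma\sigma$. If $x>0$, the left side is at most $2\gamma-x\le\gamma(2-x)\le\gamma\sigma$. This proves (14).

Put $\theta=b_*^{-1}\int\sigma\,d\mu$, so that $0<\theta<3$. Integrating the definition of $\sigma$ and inequality (14) gives
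$$
b=b_*(1+\theta),\qquad r\le r_*+\gamma b_*\theta\le r_*(1+\theta/2).
$$
Since $\chi(ct)\le c^2\chi(t)$ for $0\le c\le1$, it follows from (13) that
$$
\|x_+-H\|_1\le r_*\frac{(1+\theta/2)^3}{(1+\theta)^2}<r_* .
$$
The last inequality holds because $(1+\theta)^2-(1+\theta/2)^3=\theta(4+2\theta-\theta^2)/8>0$. By (a), the process converges from $x$.

Finally, for the constant function $x_0=M$, we have $U_0=\kappa/\sqrt5$. Then $a=-2$ in (11), and $U_0$ is a fixed point of $\Psi$ for $\alpha=0$. Since $U_0\ne\kappa$, the iterates do not converge to $H$. ∎

For $\alpha\ne0$, a step of (3) uses two different derivatives, whereas a step of (1) uses one. The whole domain $\Omega$ can still be attained at the cost of (1), by using Newton's method as a predictor, as in [17].

**Corollary 12.** *Let $\mu\ge0$ and $0<m<1/2$. Apply Newton's method until*
$$
\|x_n\|_1\le1\qquad\text{and}\qquad\|F(x_n)\|_1\le\kappa^2/4,
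$$
*and apply (1) from then on. The domain of attraction of $H$ for this process is exactly $\Omega$, and its order is at least three.*

**Proof.** We have $F(x)=F'\big(\frac{x+H}2\big)(x-H)$. If the test holds at $x$, then (12) gives
$$\|x-H\|_1\le\frac2\kappa\|F(x)\|_1\le\frac\kappa2<r_* .$$
Hence $x\in\Omega$, and Theorems 11(a) and 5(c) apply. If $x_0\in\Omega$, the test is eventually satisfied by Theorem 9(b). If $x_0\notin\Omega$, Lemma 2 shows that the Newton iterates never enter $\Omega$. ∎

**Example 13.** Table 1 gives the exact radii for (2). They depend only on $m$. They therefore also hold for every discretization by a quadrature rule with nodes in $(0,1]$ and positive weights of sum one, such as the eight-node Gauss–Legendre rule used in [1].

**Table 1.** Radius of the largest open ball of global convergence centered at $1$.

| $\varpi_0$ | Process (1) | Newton's and Halley's methods |
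|---|---|---|
| $1/4$ | $3.9016\ldots$ | $7$ |
| $1/2$ | $1.7350\ldots$ | $3$ |
| $3/5$ | $1.3905\ldots$ | $7/3$ |
| $9/10$ | not determined here | $11/9$ |
| $1$ | not determined here | $1$ |

For $\varpi_0=1/4$, the radius $1.38785$ of [1] is thus replaced by the exact value $7-4\sqrt{3/5}$. For Halley's method the ball is only a small part of the domain. A nonnegative starting function leads to $H$ precisely when its mean value is less than $8$, however large its maximum is.

## 7. Conclusions

For concave quadratic operators satisfying (C1)–(C3) with a regular cone, a sign condition at one auxiliary point gives both features of the contraction principle for the Chebyshev–Halley processes with $1/2\le\alpha<3/2$. A solution exists, and the process converges to it from every point of $\Omega$. When the solution lies in $\Omega$, the order is at least three and no other starting point leads to it.

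For Chandrasekhar's equation with a nonnegative characteristic function and albedo less than one, we have found the domain of attraction of the physical solution, and exactly the parameters for which it equals $\Omega$.

Two points remain open. In the conservative case $\varpi_0=1$, we prove convergence on all of $\Omega$ for $1/2\le\alpha<3/2$, but we do not decide whether other starting points also lead to $H$. For process (1), we determine the exact ball only for $\varpi_0\le3/5$.

## References

[1] J.A. Ezquerro, M.A. Hernández-Verón, Á.A. Magreñán, On global convergence for an efficient third-order iterative process, J. Comput. Appl. Math. 404 (2022) 113417.

[2] J.A. Ezquerro, M.A. Hernández, An optimization of Chebyshev's method, J. Complexity 25 (2009) 343–361.

[3] J.A. Ezquerro, M.A. Hernández-Verón, Domains of global convergence for Newton's method from auxiliary points, Appl. Math. Lett. 85 (2018) 48–56.

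[4] J.M. Gutiérrez, M.A. Hernández, A family of Chebyshev–Halley type methods in Banach spaces, Bull. Austral. Math. Soc. 55 (1997) 113–130.

[5] J.M. Ortega, W.C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York, 1970.

[6] D.L. Kleinman, On an iterative technique for Riccati equation computations, IEEE Trans. Automat. Control 13 (1968) 114–115.

[7] P. Lancaster, L. Rodman, Algebraic Riccati Equations, Clarendon Press, Oxford, 1995.

[8] G. Wilson, Factorization of the covariance generating function of a pure moving average process, SIAM J. Numer. Anal. 6 (1969) 1–7.

[9] T. Damm, D. Hinrichsen, Newton's method for concave operators with resolvent positive derivatives in ordered Banach spaces, Linear Algebra Appl. 363 (2003) 43–64.

[10] M.A. Hernández-Verón, N. Romero, Solving symmetric algebraic Riccati equations with high order iterative schemes, Mediterr. J. Math. 15 (2018) 51.

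[11] A. Cordero, J.R. Torregrosa, P. Vindel, Dynamics of a family of Chebyshev–Halley type methods, Appl. Math. Comput. 219 (2013) 8568–8583.

[12] C.T. Kelley, Solution of the Chandrasekhar H-equation by Newton's method, J. Math. Phys. 21 (1980) 1625–1628.

[13] S. Chandrasekhar, Radiative Transfer, Dover, New York, 1960.

[14] I.W. Busbridge, The Mathematics of Radiative Transfer, Cambridge University Press, 1960.

[15] B. Rutily et al., Radiative transfer in plane-parallel media and Cauchy integral equations II. The H-function, arXiv:astro-ph/0601349.

[16] R.L. Bowden, P.F. Zweifel, A Banach space analysis of the Chandrasekhar H-equation, Astrophys. J. 210 (1976) 178–183.

[17] J.A. Ezquerro, M.A. Hernández, An improvement of the region of accessibility of Chebyshev's method from Newton's method, Math. Comp. 78 (2009) 1613–1627.
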